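# WAVELET ESTIMATION OF A DENSITY IN A MIXTURE WHOSE OTHER COMPONENTS ARE UNBOUNDED OR SINGULAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density of one component of a finite mixture with known varying concentrations. The density is bounded, compactly supported, and lies in a ball of the Besov space $B^{sq}_r$ with $1\le q\le r\le2$ and $s>1/r$. The other components are either arbitrary probability measures or densities in a ball of $\mathcal L_u$. Under a mild condition on the Gram matrix of the concentrations, and for Besov balls that are not too small, we find the exact orders of the minimax mean square risk and of the best adaptive risk. Both are attained by wavelet threshold estimators with locally chosen weights. The classical rate is attained adaptively, with no logarithmic factor, if $u>s/(s+1/2-1/r)$. For smaller $u$ the rate depends on how closely the concentration of the component approaches one, and adaptation can cost a logarithm.

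2020 *Mathematics Subject Classification.* Primary 62G07; Secondary 62C20, 42C40.

*Key words and phrases.* Mixture with varying concentrations, wavelets, minimax risk, adaptive estimation.

## 1. INTRODUCTION

This paper concerns the estimation of one component of a mixture with varying concentrations when little or nothing is known about the other components.

Weighted empirical measures for this model were studied by Maĭboroda [1]. Pokhyl'ko [2, Theorem 4] obtained the bound

$$CN^{-2s/(2s+1)}(\ln N)^{(2-r)/2}\max(\langle a_l,a_l\rangle_N,1)\tag{1}$$

for the mean square risk of a wavelet threshold estimator of the component $l$. Here $N$ is the sample size and $a_l$ is the vector of weights of [1]. That theorem requires *every* component to be bounded, compactly supported, and in a ball of $B_r^{sq}$ with $1\le q\le r\le 2$, $s>1/r$. Its estimator depends on $s$. An adaptive modification is given in [3], derivatives are estimated in [4], and observations with additive noise are treated in [5]. Minimax rates for grouped data with unknown concentrations and smooth components are found in [6]. For homogeneous samples the rate $N^{-2s/(2s+1)}$ is minimax [7] and can be attained adaptively [8]. We know of no earlier determination of the minimax or adaptive risk over these Besov balls when the other components may be unbounded or singular.

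We keep the assumptions of [2] for the component $l$ only. The others are arbitrary probability measures (the case $u=1$) or have densities in a ball of $\mathcal L_u$, $1<u\le\infty$. The number of components is fixed. We also impose Condition W of Section 2, which is not assumed in [2]; it holds for large $N$ whenever the Gram determinant of the concentrations stays away from zero. Put

$$n=N/\langle a_l,a_l\rangle_N,\qquad s'=s+1/2-1/r .$$

The concentrations enter the answer through one explicit function $V(h)$. Often $V(h)\simeq h^\alpha/n$ with $0\le\alpha\le1$. If the Besov ball is large enough for the lower bounds of Theorem 2, the rates are then as follows, with $\gamma=\alpha/u$.

| | minimax risk | best adaptive risk |
|---|---|---|
| $\gamma<s'/s$ | $n^{-2s/(2s+1)}$ | $n^{-2s/(2s+1)}$ |
| $\gamma\ge s'/s$ | $n^{-2s'/(2s'+\gamma)}$ | $(\ln n/n)^{2s'/(2s'+\gamma)}$ |

In particular, under Condition W the bound (1) improves to $C(\langle a_l,a_l\rangle_N/N)^{2s/(2s+1)}$. The estimator does not use $s$, and the other components need only be bounded in $\mathcal L_u$ for some $u>s/s'$. The threshold $s/s'$ cannot be lowered.

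A similar change of regime occurs in regression with a known design density that vanishes at a point [9]. In our problem the places where the noise is large are unknown, and the best weights vary from place to place. Weights adapted to unknown components appear in [10], and thresholds based on estimated variances in [11]. We use the level-dependent thresholds of Delyon and Juditsky [12] and the penalization method of Birgé and Massart [13]. The lower bound for adaptation uses the two-point argument of Lepski [14] and Brown and Low [15].

In Section 4 we construct the estimators, and in Section 5 we bound their risks. Section 6 contains the matching lower bounds. In Section 7 we derive the table above and give examples.

## 2. SETTING OF THE PROBLEM

The observations $X_1,\dots,X_N$ are independent with distributions

$$P_i=\sum_{k=1}^Mw_{ik}\mu_k .$$

The number $M\ge2$ is fixed, and $\mu_1,\dots,\mu_M$ are unknown probability measures on $\mathbf R$. The probability vectors $w_i=(w_{i1},\dots,w_{iM})^\top$ are known and may depend on $N$.

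**Problem.** Estimate the density $p$ of $\mu_l$ under the loss $\|\hat p-p\|_2^2$.

Let $\phi,\psi$ be continuous orthonormal father and mother wavelets vanishing outside $(-A,A)$, where $A\in\mathbf N$. We write $\psi_\lambda$ for the basis functions and $|\lambda|$ for their levels. Level $0$ consists of the functions $\phi_{0k}$ and $\psi_{0k}$, and level $j\ge1$ of the functions $\psi_{jk}$. A basis function of level $j$ and shift $k$ vanishes outside $\Delta_\lambda=[(k-A)2^{-j},(k+A)2^{-j})$.

For $f=\sum\beta_\lambda\psi_\lambda$ put $\beta_j=(\beta_\lambda)_{|\lambda|=j}$ and

$$\|f\|_{srq}=\Big(\sum_{j\ge0}\big(2^{js'}\|\beta_j\|_r\big)^q\Big)^{1/q}.$$

For sufficiently smooth wavelets this norm is equivalent to that of $B_r^{sq}$ [16, Chapter 9]. Throughout the paper

$$1\le q\le r\le2,\qquad s>1/r,\qquad 1\le u\le\infty .$$

Hence $s'>1/2$ and $0\le s-s'\le1/2$.

**Definition 1.** The class $\mathcal P$ consists of all $(\mu_1,\dots,\mu_M)$ with the following properties.

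1. The density $p$ of $\mu_l$ vanishes outside $[0,1]$, $\|p\|_\infty\le C_*$, and $\|p\|_{srq}\le L$.
2. If $u>1$, each $\mu_k$ with $k\ne l$ has a density $p_k$ with $\|p_k\|_u\le B$. If $u=1$, these measures are arbitrary.

Supports of unknown location are treated in Remark 1.

Let $G=\sum_iw_iw_i^\top=N\Gamma_N$, where $\Gamma_N$ is the Gram matrix of [1, 2]. We assume that $G$ is nonsingular and put

$$n=\frac1{(G^{-1})_{ll}}=\frac N{\langle a_l,a_l\rangle_N},\qquad n_0=\frac1{\max_k(G^{-1})_{kk}}\le n .$$

**Condition W.** $\;n_0\ge n^{s/(s'(2s+1))}\ln^2n$.

The exponent is less than $1$. If $\liminf\det\Gamma_N>0$, then $n_0\simeq n\simeq N$, so Condition W holds for large $N$. The condition also admits concentrations for which $n$ is much smaller than $N$.

**Definition 2.** For $h\ge1$ put

$$d_i(h)=w_{il}+h(1-w_{il}),\qquad G_h=\sum_{i=1}^N\frac{w_iw_i^\top}{d_i(h)},\qquad V(h)=(G_h^{-1})_{ll}.$$

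With $1/\infty=0$, define

$$R=\max_{t\ge1}\min\Big\{\big(t^{-s'/s}V(t^{1/u})\big)^{2s/(2s+1)},\ t^{-2s'}\Big\},$$

$$R^*=\max\Big\{R,\ \max_{t\ge1}\min\big\{V(t^{1/u})\ln n,\ t^{-2s'}\big\}\Big\}.$$

The number $V(h)$ is the noise level of the best unbiased weights at a place where $p$ has height $1$ and the other components have height $h$. The variable $t$ corresponds to other components of height $t^{1/u}$ on a set of measure $1/t$.

The positive constants $c$, $C$ and the meaning of "$n$ is large" may depend on $M$, the wavelets, the parameters of $\mathcal P$, and the tuning constant $\varkappa$ introduced below. They never depend on $N$ or on the concentrations. The notation $a\simeq b$ means $ca\le b\le Ca$.

## 3. AUXILIARY RESULTS

We use three known results.

**Bernstein inequality** [16, Appendix C]. *If $Y_i$ are independent and centered, $|Y_i|\le b$, and $\sum\mathsf EY_i^2\le v$, then for $y>0$*
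$$\mathsf P\Big(\Big|\sum Y_i\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2(v+by/3)}\Big).$$

**Maximal inequality** [17, Chapter I]. *The Hardy–Littlewood maximal function $f^*$ of $f\in\mathcal L_2(\mathbf R)$ satisfies $\|f^*\|_2\le C\|f\|_2$.*

**Assouad's lemma** [18, Theorem 2.12]. *Let $Q_\omega$, $\omega\in\{0,1\}^\ell$, be probability measures with $\chi^2(Q_{\omega'},Q_\omega)\le1$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator $\hat\omega\in\{0,1\}^\ell$ satisfies $\max_\omega\mathsf E_\omega\sum_e|\hat\omega_e-\omega_e|\ge\ell/8$.*

Let $e_l$ be the $l$th unit vector of $\mathbf R^M$, and define the weights

$$a_i(h)=w_i^\top G_h^{-1}e_l/d_i(h).$$

**Lemma 1.**

(i) *$V$ is continuous and nondecreasing, $V(1)=1/n$, and $V(bh)\le bV(h)$ for $b,h\ge1$.*

(ii) *$\sum_ia_i(h)w_i=e_l$ and $\sum_ia_i^2(h)d_i(h)=V(h)$.*

(iii) *$|(G_h^{-1})_{kl}|\le\sqrt{hV(h)/n_0}$ for all $k$, and $|a_i(h)|\le V(h)+\sqrt{V(h)/n_0}$.*

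*Proof.* Since $d_i(h)\le d_i(bh)\le bd_i(h)$, we have $G_h^{-1}\le G_{bh}^{-1}\le bG_h^{-1}$ as quadratic forms. Together with $G_1=G$ this gives (i). Part (ii) follows by substitution.

For (iii), note that $(G_h^{-1})_{kl}^2\le(G_h^{-1})_{kk}V(h)\le hV(h)/n_0$. Hence

$$d_i(h)|a_i(h)|\le w_{il}V(h)+(1-w_{il})\sqrt h\,\sqrt{V(h)/n_0}.$$

Both $w_{il}$ and $(1-w_{il})\sqrt h$ are at most $d_i(h)$. $\square$

**Lemma 2.** *Let $n$ be large.*

(i) *$n^{-2s/(2s+1)}\le R\le n^{-2s'/(2s'+1)}\le n^{-1/2}$ and $R^*\le(\ln n/n)^{2s'/(2s'+1)}$. If $u>s/s'$, then $R=R^*=n^{-2s/(2s+1)}$.*

(ii) *If $t\ge1$ and $t^{-2s'}>R$, then $V(t^{1/u})\le R$. If $t^{-2s'}>R^*$, then also $V(t^{1/u})\ln n\le R^*$.*

(iii) *If $u<\infty$ and $h\ge1$, then $\min\{V(h),R\}\le R^{1+1/(2s)}h^{us'/s}$.*

*Proof.* (i) The lower bound corresponds to $t=1$. For the upper bounds use $V(t^{1/u})\le t/n$. After this substitution each minimum in Definition 2 is that of a nondecreasing and a decreasing function of $t$, so it is at most their value at the crossing point.

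If $u>s/s'$, use $V(t^{1/u})\le t^{1/u}/n$ instead. The first minimum is then at most $n^{-2s/(2s+1)}$. The second is at most $(\ln n/n)^{2s'/(2s'+1/u)}$, which is smaller for large $n$.

(ii), (iii) If $t^{-2s'}>R$, the definition of $R$ gives

$$V(t^{1/u})\le R^{1+1/(2s)}t^{s'/s}\le R .$$

If $t^{-2s'}\le R$, then $R^{1+1/(2s)}t^{s'/s}\ge R$. Taking $t=h^u$ proves (iii). The assertion about $R^*$ is immediate from its definition. $\square$

The next lemma is a variant of the Carleson embedding theorem. It controls variances under singular measures.

**Lemma 3.** *Let $T$ be a finite set of indices, and let $\mu$ be a finite measure with $\mu(\Delta_\lambda)\le H|\Delta_\lambda|$ for all $\lambda\in T$. Then $f=\sum_{\lambda\in T}\tau_\lambda\psi_\lambda$ satisfies $\int f^2d\mu\le CH\|\tau\|_2^2$, where $C$ depends only on the wavelets.*

*Proof.* Let $f(x)\ne0$. Among the $\lambda\in T$ with $x\in\Delta_\lambda$, choose one of the highest level $j$. The terms of level above $j$ vanish at $x$. So $f(x)$ equals the value at $x$ of the projection of $f$ onto the span of the functions $\phi_{j+1,k}$.

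The kernel of this projection is bounded by $C2^j\mathbb 1_{|x-y|\le A2^{-j}}$. Therefore $|f(x)|\le Cf^*(x')$ for every $x'\in\Delta_\lambda$.

It follows that, for $y>0$, the set $\{|f|>y\}$ is covered by intervals $\Delta_\lambda$, $\lambda\in T$, contained in $\{Cf^*>y\}$. A minimal subfamily with the same union covers no point more than twice. Hence

$$\mu\{|f|>y\}\le2H\,|\{Cf^*>y\}| .$$

Integrate against $2y\,dy$ and apply the maximal inequality. $\square$

For a vector $y$ indexed by $T$ and a set $S\subset T$, let $y_S$ be the vector $y$ with the coordinates outside $S$ replaced by zeros. The following deterministic fact is standard; cf. [13].

**Lemma 4.** *Let $y=\beta+z\in\mathbf R^T$. Let $\operatorname{pen}(S)\in[0,\infty]$ be defined for $S\subset T$, with $\operatorname{pen}(\varnothing)=0$, and let $\hat S$ maximize $\|y_S\|_2^2-\operatorname{pen}(S)$. If $\|z_S\|_2^2\le\operatorname{pen}(S)/4+\xi$ for all $S$, then for all $S$*

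$$\|y_{\hat S}-\beta\|_2^2\le3\|\beta_{T\setminus S}\|_2^2+4\operatorname{pen}(S)+16\xi .$$

*Proof.* We have $\|y-y_{\hat S}\|_2^2+\operatorname{pen}(\hat S)\le\|y-\beta_S\|_2^2+\operatorname{pen}(S)$. Expanding the squares gives

$$\|y_{\hat S}-\beta\|_2^2+\operatorname{pen}(\hat S)\le\|\beta_{T\setminus S}\|_2^2+\operatorname{pen}(S)+2\langle z,y_{\hat S}-\beta_S\rangle .$$

The last term is at most

$$4\|z_{S\cup\hat S}\|_2^2+\tfrac14\|y_{\hat S}-\beta_S\|_2^2\le\operatorname{pen}(S)+\operatorname{pen}(\hat S)+8\xi+\tfrac12\|y_{\hat S}-\beta\|_2^2+\tfrac12\|\beta_{T\setminus S}\|_2^2 .$$

Rearranging proves the lemma. $\square$

## 4. CONSTRUCTION OF THE ESTIMATORS

Assume Condition W, let $n$ be large, and put $J=\lfloor\log_2(n_0/\ln^2n)\rfloor$. Let $\mathcal I$ be the set of $\lambda$ such that $|\lambda|\le J$ and $\Delta_\lambda$ meets $[0,1]$. These $\Delta_\lambda$ lie in $I=[-2A,2A+1)$. Let $\mathcal D$ be the family of half-open dyadic intervals $D\subset I$ of lengths $1,2^{-1},\dots,2^{-J}$. Both $\mathcal I$ and $\mathcal D$ have at most $Cn$ elements.

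**Local heights.** Put $\mu=\mu_1+\dots+\mu_M$ and $c_i=w_i^\top G^{-1}(1,\dots,1)^\top$, so that $\sum_ic_iP_i=\mu$. For $D\in\mathcal D$ define

$$h_D=1+\frac{\mu(D)}{|D|},\qquad \hat h_D=1+\frac1{|D|}\Big(\sum_ic_i\mathbb 1_{X_i\in D}\Big)_+ .$$

Let $h_\lambda$ and $\hat h_\lambda$ be the maxima of $h_D$ and $\hat h_D$ over the $2A$ dyadic intervals of length $2^{-|\lambda|}$ that form $\Delta_\lambda$.

**Groups and weights.** Put $\nu(h)=\lfloor\log_2(nV(h))\rfloor$ and $\sigma_\nu^2=2^\nu/n$. We consider the integers $\nu\ge0$ with $\sigma_\nu^2\ln^2n\le1$, and for each of them we define

$$\mathcal I_\nu=\{\lambda\in\mathcal I:\ 2^{|\lambda|}\sigma_\nu^2\ln^2n\le1\},\qquad \hat T_\nu=\{\lambda\in\mathcal I_\nu:\ \nu(\hat h_\lambda)=\nu\}.$$

The groups $\hat T_\nu$ are disjoint. Let $H_\nu$ be the largest $h\in[1,1+Mn]$ with $V(h)\le4\sigma_\nu^2$, and put

$$\hat\beta^\nu_\lambda=\sum_{i=1}^Na_i(H_\nu)\psi_\lambda(X_i).$$

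By Lemma 1(ii), this is an unbiased estimator of $\beta_\lambda=\int p\psi_\lambda$.

**Selection.** Fix $\varkappa>0$, $\Lambda\ge0$, and nonrandom sets $\mathcal M_\nu\subset\{0,\dots,J\}$. Put

$$\hat F_\nu(m)=\sum_{\lambda\in\mathcal I_\nu:\ |\nu(\hat h_\lambda)-\nu|\le2}e^{-(|\lambda|-m)_+}.$$

Let $\operatorname{pen}_\nu(\varnothing)=0$. For nonempty $S\subset\hat T_\nu$ let

$$\operatorname{pen}_\nu(S)=\varkappa\sigma_\nu^2\min_{m\in\mathcal M_\nu}\Big(\sum_{\lambda\in S}\big(1+(|\lambda|-m)_+\big)+\hat F_\nu(m)+\Lambda\Big),$$

where a minimum over the empty set equals $\infty$. Let $\hat S_\nu\subset\hat T_\nu$ maximize $\sum_{\lambda\in S}(\hat\beta^\nu_\lambda)^2-\operatorname{pen}_\nu(S)$. In other words, a group is either discarded or hard thresholded at $\sigma_\nu\sqrt{\varkappa(1+(|\lambda|-m)_+)}$, with $m$ chosen from the data.

The estimator is

$$\sum_\nu\sum_{\lambda\in\hat S_\nu}\hat\beta^\nu_\lambda\psi_\lambda,\tag{2}$$

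truncated to the range $[0,C_*]$ on $[0,1]$ and set to zero elsewhere. The truncation does not increase the loss.

**The adaptive estimator** $\hat p^*$ is given by $\Lambda=\ln n$ and $\mathcal M_\nu=\{0,\dots,J\}$. It does not depend on $s,r,q,L,u,B$.

**The minimax estimator** $\hat p$ needs more notation. If $u=\infty$, we simply take $\hat p=\hat p^*$. Let $u<\infty$. Define a measure $\bar\mu$ on $I$ as Lebesgue measure plus $\mu$ if $u=1$, and by the density $(1+p+\sum_{k\ne l}p_k)^u$ if $u>1$. By Jensen's inequality there is a constant $K=K(A,M,C_*,u,B)\ge1$ such that

$$|D|h_D^u\le\bar\mu(D)\quad(D\in\mathcal D),\qquad \bar\mu(I)\le K .\tag{3}$$

Put $\zeta=(s-s')/s'=(2-r)/(2rs')\in[0,1)$, and define $m(v)$ for $v\ge1/n$ by

$$2^{m(v)}=v^\zeta R^{-1/(rs')},\qquad\text{that is,}\qquad v^{1-r/2}=R\,2^{m(v)rs'} .\tag{4}$$

We have $m(v)\ge0$, because $v^{1-r/2}\ge n^{-1/2}\ge R$. Put $m_\nu=\min\{J,\lceil m(\sigma_\nu^2)\rceil\}$. The estimator $\hat p$ is given by $\Lambda=0$, with $\mathcal M_\nu=\{m_\nu\}$ if $\sigma_\nu^2\le2KR$ and $\mathcal M_\nu=\varnothing$ otherwise.

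The groups and the coefficients are computed from the same sample. The next lemma deals with this dependence.

**Lemma 5.** *There is a constant $C_0$, depending only on the wavelets and $C_*$, with the following property. At every point of $\mathcal P$ there are an event $\Omega$ with $\mathsf P(\Omega^c)\le C/n$ and random variables $\eta_\nu(m)\ge0$ with $\mathsf E\eta_\nu(m)\le e^{-\Lambda}$ such that, on $\Omega$:*

(i) *$\frac12\le V(\hat h_\lambda)/V(h_\lambda)\le2$ and $|\nu(\hat h_\lambda)-\nu(h_\lambda)|\le1$ for all $\lambda\in\mathcal I$;*

(ii) *for all $\nu$, all $m\in\{0,\dots,J\}$, and all $S\subset\hat T_\nu$,*

$$\sum_{\lambda\in S}(\hat\beta^\nu_\lambda-\beta_\lambda)^2\le C_0\sigma_\nu^2\Big(\sum_{\lambda\in S}\big(1+(|\lambda|-m)_+\big)+\hat F_\nu(m)+\Lambda+\eta_\nu(m)\Big).$$

*Proof.* The entries of $G^{-1}$ are at most $1/n_0$ in absolute value. Hence $|c_i|\le M/n_0$ and $\sum c_i^2\le M^2/n_0$. Also $P_i(D)\le\mu(D)\le|D|h_D$. The Bernstein inequality with $y=|D|h_D/2$ gives

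$$\mathsf P(|\hat h_D-h_D|>h_D/2)\le2e^{-cn_0|D|}\le2e^{-c\ln^2n}.$$

Let $\Omega_1$ be the event that $|\hat h_D-h_D|\le h_D/2$ for all $D\in\mathcal D$. Then $\mathsf P(\Omega_1^c)\le C/n$, and (i) holds on $\Omega_1$ by Lemma 1(i).

Introduce the nonrandom objects

$$T_\nu=\{\lambda\in\mathcal I_\nu:\ |\nu(h_\lambda)-\nu|\le1\},\qquad F_\nu(m)=\sum_{\lambda\in T_\nu}e^{-(|\lambda|-m)_+}.$$

On $\Omega_1$ we have $\hat T_\nu\subset T_\nu$ and $F_\nu(m)\le\hat F_\nu(m)$. If $\lambda\in T_\nu$, then $V(h_\lambda)\le4\sigma_\nu^2$ and $h_\lambda\le1+Mn$, so $h_\lambda\le H_\nu$. Thus $\mu_k(\Delta_\lambda)\le H_\nu|\Delta_\lambda|$ for all $k$.

Fix $\nu$ and put $Z_\lambda=(\hat\beta^\nu_\lambda-\beta_\lambda)/\sigma_\nu$ for $\lambda\in T_\nu$. We claim that there is $C_1\ge1$, depending only on the wavelets and $C_*$, such that

$$\mathsf Ee^{\langle\tau,Z\rangle}\le e^{C_1\|\tau\|_2^2}\qquad\text{whenever }\tau\in\mathbf R^{T_\nu},\ \|\tau\|_\infty\le\ln n .\tag{5}$$

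Indeed, $\langle\tau,Z\rangle=\sum_i(Y_i-\mathsf EY_i)$, where $Y_i=a_i(H_\nu)f(X_i)/\sigma_\nu$ and $f=\sum\tau_\lambda\psi_\lambda$. If $j$ is the highest level in $\mathcal I_\nu$, then $\|f\|_\infty\le C2^{j/2}\ln n$. By Lemma 1(iii) and the definitions of $J$ and $\mathcal I_\nu$,

$$2^{j/2}|a_i(H_\nu)|/\sigma_\nu\le2^{j/2}\big(4\sigma_\nu+2n_0^{-1/2}\big)\le6/\ln n .$$

Hence $|Y_i|\le C$, and

$$\ln\mathsf Ee^{Y_i-\mathsf EY_i}\le\mathsf E(e^{Y_i}-1-Y_i)\le C\,\mathsf EY_i^2 .$$

Using $p\le C_*$ for the component $l$ and Lemma 3 for the others, we get $\int f^2dP_i\le Cd_i(H_\nu)\|\tau\|_2^2$. Lemma 1(ii) now gives

$$\sum_i\mathsf EY_i^2\le CV(H_\nu)\sigma_\nu^{-2}\|\tau\|_2^2\le4C\|\tau\|_2^2 ,$$

and (5) follows.

By (5) and Chernoff's bound, $\mathsf P(|Z_\lambda|>\ln n)\le2\exp(-\ln^2n/(4C_1))$. Let $\Omega$ be the part of $\Omega_1$ on which $|Z_\lambda|\le\ln n$ for all $\nu$ and all $\lambda\in T_\nu$. There are at most $Cn$ such pairs, so $\mathsf P(\Omega^c)\le C/n$.

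Put $C_2=C_1+1$ and

$$U=\sum_{\tau\in\mathbf Z^{T_\nu},\ \|\tau\|_\infty\le\ln n}\exp\Big(\langle\tau,Z\rangle-C_2\|\tau\|_2^2-\sum_{\lambda:\,\tau_\lambda\ne0}(|\lambda|-m)_+\Big).$$

Since $\sum_{k\in\mathbf Z\setminus\{0\}}e^{-k^2}<1$, inequality (5) yields

$$\mathsf EU\le\prod_{\lambda\in T_\nu}\big(1+e^{-(|\lambda|-m)_+}\big)\le e^{F_\nu(m)} .$$

Define $\eta_\nu(m)=Ue^{-F_\nu(m)-\Lambda}$. Then $\mathsf E\eta_\nu(m)\le e^{-\Lambda}$ and $\ln U\le F_\nu(m)+\Lambda+\eta_\nu(m)$.

Finally, suppose that $\Omega$ occurs and $S\subset T_\nu$. For $\lambda\in S$ let $\tau_\lambda$ be $Z_\lambda/(2C_2)$ rounded toward zero, and let $\tau_\lambda=0$ otherwise. This vector occurs in the sum $U$, and $\tau_\lambda Z_\lambda-C_2\tau_\lambda^2\ge Z_\lambda^2/(4C_2)-C_2$ for $\lambda\in S$. Therefore

$$\frac{\|Z_S\|_2^2}{4C_2}-C_2\operatorname{Card}S-\sum_{\lambda\in S}(|\lambda|-m)_+\le\ln U .$$

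This proves (ii) with $C_0=4C_2^2$. $\square$

## 5. UPPER BOUNDS FOR THE RISK

**Theorem 1.** *Let $1\le q\le r\le2$, $s>1/r$, $1\le u\le\infty$, and $\varkappa\ge4C_0$. If Condition W holds and $n$ is large, then*

$$\sup_{\mathcal P}\mathsf E\|\hat p-p\|_2^2\le CR,\qquad \sup_{\mathcal P}\mathsf E\|\hat p^*-p\|_2^2\le CR^* .$$

*In particular, if $u>s/s'$, then*

$$\sup_{\mathcal P}\mathsf E\|\hat p^*-p\|_2^2\le C\big(\langle a_l,a_l\rangle_N/N\big)^{2s/(2s+1)} .$$

*Proof.* The last assertion follows from the second bound and Lemma 2(i). It also reduces the case $u=\infty$ to that of a finite $u>s/s'$, since a density bounded by $B$ has $\mathcal L_u$-norm at most $B^{1-1/u}$. So let $u<\infty$.

We treat both estimators at once. Put $\rho=R$ for $\hat p$ and $\rho=R^*$ for $\hat p^*$. The loss never exceeds $C_*^2$, so $\Omega^c$ contributes at most $C/n\le CR$ to the risk. From now on we work on $\Omega$.

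Call $\nu$ *low* if $\sigma_\nu^2\le2KR$ and $\sigma_\nu^2\Lambda\le2K\rho$. For both estimators, $m_\nu\in\mathcal M_\nu$ whenever $\nu$ is low.

*Step 1: coefficients outside the low groups.* Suppose that $\Delta_\lambda$ meets $[0,1]$ and that $j=|\lambda|$ satisfies $2^{-2js'}>\rho$. By Lemma 2(i) and Condition W,

$$2^j\le R^{-1/(2s')}\le n^{s/(s'(2s+1))}\le n_0/\ln^2n .\tag{6}$$

Thus $\lambda\in\mathcal I$. By (3), $h_\lambda^u\le K2^j$. For $\nu=\nu(\hat h_\lambda)$, Lemmas 5(i) and 1(i) give

$$\sigma_\nu^2\le2V(h_\lambda)\le2KV(2^{j/u}).$$

Lemma 2(ii) with $t=2^j$ shows that $\nu$ is low. Moreover, for large $n$,

$$2^j\sigma_\nu^2\ln^2n\le2KR^{1-1/(2s')}\ln^2n\le1,$$

because $s'>1/2$ and $R\le n^{-1/2}$. Hence $\lambda\in\hat T_\nu$.

So every nonzero coefficient outside the low groups has a level $j$ with $2^{-2js'}\le\rho$. Since $\|\beta_j\|_2\le\|\beta_j\|_r\le L2^{-js'}$, the sum of the squares of these coefficients is at most $C\rho$.

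*Step 2: an oracle inequality.* By Lemma 5(ii), Lemma 4 applies to each group, with $\xi=C_0\sigma_\nu^2\sum_{m\in\mathcal M_\nu}\eta_\nu(m)$. If $\nu$ is not low, take $S=\varnothing$. If $\nu$ is low, put $b_\lambda=1+(|\lambda|-m_\nu)_+$ for $\lambda\in\hat T_\nu$ and take $S=\{\lambda\in\hat T_\nu:\beta_\lambda^2>\sigma_\nu^2b_\lambda\}$.

Together with Step 1, this bounds the loss of (2) by $C(\rho+\Sigma_1+\Sigma_2+\Sigma_3)$, where

$$\Sigma_1=\sum_{\nu\text{ low}}\sigma_\nu^2\Lambda+\sum_\nu\sigma_\nu^2\sum_{m\in\mathcal M_\nu}\eta_\nu(m),$$

$$\Sigma_2=\sum_{\nu\text{ low}}\sum_{\lambda\in\hat T_\nu}\min(\beta_\lambda^2,\sigma_\nu^2b_\lambda),\qquad \Sigma_3=\sum_{\nu\text{ low}}\sigma_\nu^2\hat F_\nu(m_\nu).$$

The numbers $\sigma_\nu^2$ form a geometric progression, so the first sum in $\Sigma_1$ is at most $4K\rho$. The expectation of the second sum is at most $4KR$ for $\hat p$, and at most $2(J+1)/(n\ln^2n)\le C/n$ for $\hat p^*$. Hence $\mathsf E\Sigma_1\le C\rho$.

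*Step 3: the sum $\Sigma_2$.* The terms with $|\lambda|\le m_\nu$ contribute at most $\Sigma_3$. If $|\lambda|>m_\nu$, then $m_\nu<J$, so $m_\nu\ge m(\sigma_\nu^2)$. By (4),

$$\min(\beta_\lambda^2,\sigma_\nu^2b_\lambda)\le(\sigma_\nu^2b_\lambda)^{1-r/2}|\beta_\lambda|^r\le R\,2^{m_\nu rs'}b_\lambda|\beta_\lambda|^r\le CR\,2^{|\lambda|rs'}|\beta_\lambda|^r .$$

As $q\le r$, we have $\sum_\lambda2^{|\lambda|rs'}|\beta_\lambda|^r\le L^r$. Therefore $\Sigma_2\le\Sigma_3+CR$.

*Step 4: the sum $\Sigma_3$.* For $D\in\mathcal D$ of length $2^{-j}$ put $y_D=j-m(V(h_D))$.

Let $\nu$ be low, and let $\lambda$ occur in the sum $\hat F_\nu(m_\nu)$. Choose $D\subset\Delta_\lambda$ of length $2^{-|\lambda|}$ with $h_D=h_\lambda$. By Lemma 5(i), $|\nu(h_D)-\nu|\le3$. Hence each $D$ is chosen for at most $28A$ pairs $(\nu,\lambda)$, and

$$\sigma_\nu^2\simeq V(h_D),\qquad V(h_D)\le CR,\qquad e^{-(|\lambda|-m_\nu)_+}\le Ce^{-(y_D)_+} .$$

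Since $V(h_D)\le CR$, Lemma 2(iii) gives $V(h_D)\le CR^{1+1/(2s)}h_D^{us'/s}$. Raise this to the power $s/s'=1+\zeta$ and use $s+1/2=s'+1/r$. We obtain

$$V(h_D)^{1+\zeta}\le CR^{1+1/(rs')}h_D^u .$$

By (4) and (3), this implies

$$V(h_D)\le CR\,2^{y_D}|D|h_D^u\le CR\,2^{y_D}\bar\mu(D).$$

Consequently,

$$\Sigma_3\le CR\int_I\ \sum_{D\in\mathcal D:\ x\in D}2^{y_D}e^{-(y_D)_+}\,\bar\mu(dx).$$

If $D'$ is a half of $D$, then $h_{D'}\le2h_D$. Hence $V(h_{D'})\le2V(h_D)$ and $y_{D'}\ge y_D+1-\zeta$. So along the intervals containing a given $x$, the numbers $y_D$ increase by at least $1-\zeta>0$ at each step.

The function $2^ye^{-y_+}$ decays exponentially as $y\to\pm\infty$. The integrand is therefore bounded by a constant, and $\Sigma_3\le CKR$. Adding the bounds proves the theorem. $\square$

**Remark 1.** Replacing $[0,1]$ by another fixed interval changes only the constants. The theorem also holds if, as in [2], we know only an integer bound $L_0$ for the diameter of $\operatorname{supp}p$.

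To see this, let $F$ be the distribution function of $\mu_l$ and put $\hat F(x)=\sum_ia_i(1)\mathbb 1_{X_i\le x}$. Symmetrization and Doob's inequality give

$$\mathsf E\|\hat F-F\|_\infty^2\le C\sum_ia_i^2(1)=C/n .$$

Let $\hat x$ be the smallest integer with $\hat F(\hat x)\ge1/2$, and use the estimator for the interval $[\hat x-L_0-1,\hat x+L_0]$. Outside an event of probability at most $C/n$, this is one of at most $L_0+2$ nonrandom intervals, each containing $\operatorname{supp}p$. The risk is at most the sum of the corresponding risks plus $C/n$.

## 6. LOWER BOUNDS FOR THE RISK

In this section the constants may also depend on $p_0$ and $\varepsilon$.

**Theorem 2.** *Let $1\le q\le r\le2$, $s>1/r$, and $1\le u\le\infty$. Assume that some density $p_0$ vanishing outside $[0,1]$ satisfies $\|p_0\|_\infty<C_*$ and $\|p_0\|_{srq}<L$. Let Condition W hold, and let $n$ be large.*

(a) *Every estimator $\tilde p$ satisfies $\sup_{\mathcal P}\mathsf E\|\tilde p-p\|_2^2\ge cR$.*

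(b) *Let $\varepsilon>0$. If the risk of $\tilde p$ is at most $n^{-2s/(2s+1)-\varepsilon}$ at all points of $\mathcal P$ with $p=p_0$, then $\sup_{\mathcal P}\mathsf E\|\tilde p-p\|_2^2\ge cR^*$.*

*Proof.* Since $s'>1/2$, the wavelet series of $p_0$ converges uniformly. So $p_0$ may be taken continuous, and $p_0\ge c_0>0$ on some interval $I_0\subset[0,1]$.

*A family of hypotheses.* Let $t\ge1$ and $h=t^{1/u}$. Let $\ell\in\mathbf N$ and $y>0$ satisfy

$$t^{2s'}\ell^{2s+1}y\le1,\qquad \ell y\ge R/2,\qquad y\le V(h)\ln n .\tag{7}$$

Choose $j$ with $C_3\ell t\le2^j<2C_3\ell t$. Here $C_3\ge2A$ is a constant so large that $I_0$ contains $\ell$ disjoint intervals $\Delta_{\lambda_1},\dots,\Delta_{\lambda_\ell}$ of level $j$. Their union $E$ has measure at most $1/t$. By (7),

$$2^{2js'}\le Ct^{2s'}\ell^{2s}\le C/(\ell y)\le C/R .$$

As in (6), it follows that $2^j\le Cn_0/\ln^2n$.

Let $\delta^2=\vartheta y$, where $\vartheta$ is a small constant. For $\omega\in\{0,1\}^\ell$ put $f_\omega=\delta\sum_e\omega_e\psi_{\lambda_e}$. By (7),

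$$\|f_\omega\|_{srq}\le2^{js'}\ell^{1/r}\delta\le C\sqrt\vartheta,\qquad \|f_\omega\|_\infty\le C2^{j/2}\delta\le C\sqrt\vartheta .$$

Put $\theta=G_h^{-1}e_l/V(h)$. Then $\theta_l=1$ and $\theta^\top G_h\theta=1/V(h)$. By Lemma 1(iii) and (7),

$$\theta_k^2\|f_\omega\|_\infty^2\le\frac h{n_0V(h)}\,C2^j\vartheta V(h)\ln n\le C\vartheta h^2 .$$

If $u>1$, put $b=\min(1,B)/4$ and take a density $g$ that vanishes on $[0,1]$ and has $\|g\|_u\le B/2$. If $u=1$, put $b=1/4$ and take any density $g$ vanishing on $[0,1]$. Define

$$p=p_0+f_\omega,\qquad p_k=bh\mathbb 1_E+(1-bh|E|)g+\theta_kf_\omega\quad(k\ne l).$$

For small $\vartheta$ we have $p\ge c_0/2$ and $bh/2\le p_k\le2bh$ on $E$. Since $\int f_\omega=0$ and $bh|E|<1$, all these functions are densities. For $u>1$,

$$\|p_k\|_u\le2bh|E|^{1/u}+B/2\le B .$$

Thus, for small $\vartheta$, every $\omega$ defines a point of $\mathcal P$. Let $Q_\omega$ be the corresponding law of the sample.

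On $E$ the density of $X_i$ is at least $cd_i(h)$. Changing the coordinate $\omega_e$ changes this density by $\pm\delta(w_i^\top\theta)\psi_{\lambda_e}$. Hence, if $\omega$ and $\omega'$ differ in one coordinate,

$$1+\chi^2(Q_{\omega'},Q_\omega)\le\prod_{i=1}^N\Big(1+\frac{C\delta^2(w_i^\top\theta)^2}{d_i(h)}\Big)\le\exp\Big(\frac{C\vartheta y}{V(h)}\Big).\tag{8}$$

*Proof of* (a). Let $t$ attain the maximum in the definition of $R$. Put

$$y=\min\{V(h),t^{-2s'}\},\qquad \ell=\big\lfloor(t^{-2s'}/y)^{1/(2s+1)}\big\rfloor\ge1 .$$

Then $R=y\,(t^{-2s'}/y)^{1/(2s+1)}$, so (7) holds. For small $\vartheta$, the right-hand side of (8) is at most $2$.

Given $\tilde p$, let $\hat\omega_e\in\{0,1\}$ be nearest to $\delta^{-1}\int(\tilde p-p_0)\psi_{\lambda_e}$. By Bessel's inequality,

$$\|\tilde p-p\|_2^2\ge\frac{\delta^2}4\sum_e|\hat\omega_e-\omega_e| .$$

Assouad's lemma bounds the maximal risk from below by $\ell\delta^2/32\ge cR$.

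*Proof of* (b). If $R^*=R$, apply (a). Otherwise $R^*=\min\{V(t^{1/u})\ln n,t^{-2s'}\}$ for some $t\ge1$, and (7) holds with $\ell=1$ and $y=R^*$. Choose $\vartheta$ so small that (8) gives $1+\chi^2(Q_1,Q_0)\le n^{\varepsilon/2}$.

Let $\mathcal A=\{\|\tilde p-p_0\|_2\ge\delta/2\}$. Markov's inequality and $R^*\ge n^{-2s/(2s+1)}$ give $Q_0(\mathcal A)\le4n^{-\varepsilon}/\vartheta$. By the Cauchy–Schwarz inequality, for large $n$,

$$Q_1(\mathcal A)\le\big(n^{\varepsilon/2}Q_0(\mathcal A)\big)^{1/2}\le1/2 .$$

Outside $\mathcal A$, the distance from $\tilde p$ to $p_0+f_1$ is at least $\delta/2$. So the risk under $Q_1$ is at least $\delta^2/8=\vartheta R^*/8$. $\square$

**Remark 2.** Part (b) gives the sense in which $R^*$ is the best adaptive risk. Suppose that $\|p_0\|_{\tilde s22}<\infty$ for some $\tilde s>s$. Consider a class $\tilde{\mathcal P}$ with Besov parameters $(\tilde s,2,2)$, with the same $C_*,u,B$, and with a radius at least $\|p_0\|_{\tilde s22}$. Condition W for $\mathcal P$ implies Condition W for $\tilde{\mathcal P}$.

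By Theorem 1 and Lemma 2(i), the risk of $\hat p^*$ on $\tilde{\mathcal P}$ is at most $C(\ln n/n)^{2\tilde s/(2\tilde s+1)}$. Hence $\hat p^*$ satisfies the assumption of (b) for some $\varepsilon>0$. So does every estimator that is minimax on $\tilde{\mathcal P}$ up to a power of $\ln n$. None of these estimators can have maximal risk of smaller order than $R^*$ on $\mathcal P$.

## 7. EXPLICIT RATES

Under the assumptions of Theorems 1 and 2, the minimax risk has order $R$ and the best adaptive risk has order $R^*$. In this section the constants may also depend on those in the assumptions made about $V$ or the concentrations.

**Corollary.** *Suppose that $V(h)\simeq h^\alpha/n$ for $1\le h\le n$, where $0\le\alpha\le1$, and put $\gamma=\alpha/u$. If $\gamma<s'/s$, then $R\simeq R^*\simeq n^{-2s/(2s+1)}$. If $\gamma\ge s'/s$, then*

$$R\simeq n^{-2s'/(2s'+\gamma)},\qquad R^*\simeq(\ln n/n)^{2s'/(2s'+\gamma)} .$$

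*Proof.* Values $t>n$ do not affect $R$ or $R^*$, since then $t^{-2s'}<1/n\le R$. For $t\le n$ substitute $V(t^{1/u})\simeq t^\gamma/n$.

The first expression in the definition of $R$ becomes $(t^{\gamma-s'/s}/n)^{2s/(2s+1)}$. If $\gamma<s'/s$, it is largest at $t=1$. Otherwise it is nondecreasing and meets $t^{-2s'}$ at $t=n^{1/(2s'+\gamma)}$.

The inner maximum in the definition of $R^*$ has order $(\ln n/n)^{2s'/(2s'+\gamma)}$. This is $o(n^{-2s/(2s+1)})$ if $\gamma<s'/s$, and it dominates $R$ otherwise. $\square$

**Example 1.** Let $w_{il}\le1-c$ for all $i$. Then $ch\le d_i(h)\le h$, so $\alpha=1$. The rate $n^{-2s/(2s+1)}$ is attainable if and only if $u\ge s/s'$. It is attainable adaptively if and only if $u>s/s'$.

If the other components are arbitrary, the minimax rate is $n^{-2s'/(2s'+1)}$, and the adaptive rate is $(\ln n/n)^{2s'/(2s'+1)}$. The logarithm is thus unavoidable even for $r=2$, in contrast to the case of a homogeneous sample [8].

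**Example 2.** Let $M=2$ and $1-w_{il}=x_i:=(i/N)^{1/\alpha}$, where $0<\alpha<1$. Then $\det\Gamma_N$ has a positive limit, so $n\simeq N$ and Condition W holds for large $N$. Moreover,

$$\frac1{V(h)}=\min_{\theta:\ \theta_l=1}\theta^\top G_h\theta=\min_{y\in\mathbf R}\sum_{i=1}^N\frac{(1-yx_i)^2}{d_i(h)} .$$

Taking $y=0$ gives $1/V(h)\le\sum_i\min\{1,1/(hx_i)\}\le CNh^{-\alpha}$.

For the converse, let $h\le N$ with $N$ large. Each of the sets $\{i:x_i\le1/(4h)\}$ and $\{i:1/(2h)\le x_i\le1/h\}$ has at least $cNh^{-\alpha}$ elements, and $d_i(h)\le2$ on both. We have $|1-yx_i|\ge1/4$ on the first set if $y\le3h$, and on the second set if $y>3h$. Hence $V(h)\simeq h^\alpha/N$.

So, with a completely arbitrary second component, the rate $N^{-2s/(2s+1)}$ is attainable if and only if $\alpha\le s'/s$. It is attainable adaptively if and only if $\alpha<s'/s$.
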